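\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Increment ratio statistics without Gaussianity:\\ spurious unit roots and a universal bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The increment ratio (IR) statistic estimates the memory parameter $d$ of a Gaussian process, and Bardet and Dola built stationarity tests on it. We study what remains true when the spectral assumptions are kept and Gaussianity is dropped. For every $d\in(-0.5,1.5)$ and every $\mu$ with $0.523\le\mu<1-(1.5-d)/6$, we construct a process with all moments finite and an explicit fractional spectrum of parameter $d$, whose IR statistic has mean $\mu$ at every scale. At scales $o(N)$, the IR estimator can therefore converge to $0.89$ for a white noise, to $1$ for a stationary process and to $0$ for a unit root process. Conversely, for every centered $I(d)$ process with strictly stationary increments whose IR statistic is well defined, the lower limit of its mean at large scales is at most $1-c_*(1.5-d)$, where $c_*>0$ is an absolute constant. The examples are thus extremal up to the value of this constant.
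\end{abstract}

\section{Introduction}

For $-0.5<d<1.5$, we work with the following class of time series $X=(X_t)_{t\in\Z}$.

\medskip
\noindent{\bf Assumption $IS(d)$:} {\em $X$ is centered and, for a continuous function $f^*:[-\pi,\pi]\to[0,\infty)$ with $f^*(0)>0$,
\begin{enumerate}
\item when $d<0.5$, $X$ is strictly stationary with spectral density $|\lambda|^{-2d}f^*(\lambda)$;
\item when $d\ge0.5$, $(X_t-X_{t-1})_t$ is strictly stationary with spectral density $|\lambda|^{2-2d}f^*(\lambda)$.
\end{enumerate}}

Surgailis {\it et al.} (2008) proposed to estimate $d$ from the statistic $IR_N(m)\in[0,1]$ recalled in \eqref{IR}, where $N$ is the sample size and $m$ is a scale. For Gaussian processes with a regular spectral density, it converges to an explicit increasing function $\Lambda_0(d)$. Bardet and Dola (2012a) combined several scales and selected $m$ from the data. Bardet and Dola (2012b, 2016) extended this estimator to $d<1.25$ and tested stationarity by comparing it with $0.5$. Their theorems assume Gaussianity. Yet the tests are applied to powers of absolute financial returns, and Remark 1 of Bardet and Dola (2012b) raises the question of non-Gaussian extensions.

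The closest earlier work on this question is Bardet and Surgailis (2011). For the high frequency version of the statistic, they show that the limit is an expectation under the tangent process. They study it for diffusions, Gaussian processes and L\'evy processes, and show that it equals $1$ for smooth functions with nonvanishing curvature. So the limit is known to depend on the law, a fact also used by Vai\v ciulis (2009) to estimate a tail index. To our knowledge, it was not known how far the limit can move when the covariance is fixed, nor whether a stationary process can drive it to $1$. We address both points.

First, we fix the whole covariance and move the limit anywhere between $\Lambda_0(-0.5)\simeq0.523$ and $1-(1.5-d)/6$ (Theorem \ref{examples}). The examples have all their moments. Their mean increment ratio is the same at all scales, so comparing scales gives no warning. They are Poisson sums of dilated pulses. This is a known way of producing fractional covariances (Cioczek-Georges and Mandelbrot, 1995, Chi, 2001, Bierm\'e {\it et al.}, 2010); what is new is the choice of pulses and the computation of their increment ratio.

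Secondly, we prove an inequality between the increment ratio and the growth of partial sums (Theorem \ref{bound}). It requires no Gaussian, linear or mixing structure. Under Assumption $IS(d)$, if the statistic is well defined, it says that the limit cannot exceed $1-c_*(1.5-d)$. Hence the smallest possible distance to $1$ has exact order $1.5-d$. We do not determine the best constant, and the one given by our proof is very small. The proof adapts the majority vote argument of linearity testing (Blum {\it et al.}, 1993, Rubinfeld and Sudan, 1996) and combines it with a random walk across scales.

Section \ref{sec:ex} presents the examples and Section \ref{sec:bound} the universal bound. Section \ref{sec:tests} draws the consequences for the tests. The proofs are in Section \ref{sec:proofs}, and three lemmas are deferred to the Appendix.

\section{The increment ratio statistic for a prescribed spectrum}\label{sec:ex}

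Define $S$ on $\Z$ by $S(0)=0$ and $S(t)-S(t-1)=X_t$, and put
$$
D_m(s):=S(s)-2S(s+m)+S(s+2m),\qquad \psi(x,y):=\frac{|x+y|}{|x|+|y|}.
$$
For $3m<N$, the increment ratio statistic is
\begin{equation}\label{IR}
IR_N(m):=\frac1{N-3m}\sum_{k=0}^{N-3m-1}\psi\big(D_m(k),D_m(k+m)\big).
\end{equation}
If $X$ has strictly stationary increments, the field $(D_m(s))$ is stationary in $s$. The statistic is then {\em well defined} if
\begin{equation}\label{ND}
\P\big(D_m(0)=D_m(m)=0\big)=0\quad\mbox{for all }m\ge1,
\end{equation}
and $\mu_m(X):=\E[IR_N(m)]$ does not depend on $N$.

For a centered Gaussian pair with equal variances and correlation $r$, the mean of $\psi$ is (Surgailis {\it et al.}, 2008)
\begin{equation}\label{Lambda}
\Lambda(r):=\frac2\pi\arctan\sqrt{\frac{1+r}{1-r}}+\frac1\pi\sqrt{\frac{1+r}{1-r}}\,\log\frac2{1+r}.
\end{equation}
The IR estimator is $\widehat d_N(m):=\Lambda_0^{-1}(IR_N(m))$, where
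$$
\Lambda_0(d):=\Lambda\Big(\frac{4^{d+1.5}-9^{d+0.5}-7}{2(4-4^{d+0.5})}\Big)
$$
is extended by continuity at $d=0.5$. This function increases from $\Lambda_0(-0.5)=\Lambda(-2/3)\simeq0.5228$ to $\Lambda_0(1.5)=1$, with $\Lambda_0(0.5)\simeq0.6698$ and $\Lambda_0(1)\simeq0.7736$. The value given to $\widehat d_N(m)$ outside this range plays no role below.

Our examples have the following spectral density, for $X$ if $d<0.5$ and for its increments if $d\ge0.5$:
$$
f_d(\lambda):=|1-e^{i\lambda}|^{2o}\sum_{k\in\Z}|\lambda+2k\pi|^{-2d-2},\qquad o:=\begin{cases}1&\mbox{if }d<0.5,\\ 2&\mbox{if }d\ge0.5.\end{cases}
$$
For $d<0.5$ this is the spectrum of fractional Gaussian noise. In particular $f_0=1$ is that of a white noise, while $f_1(\lambda)=(2+\cos\lambda)/3$ corresponds to an ARIMA$(0,1,1)$ process. The function $f_d$ meets the spectral conditions of Assumption $IG(d,\beta)$ of Bardet and Dola (2012b), with $\beta=\min(2,2d+2)$.

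\begin{thm}\label{examples}
Let $-0.5<d<1.5$ and
$$
\Lambda_0(-0.5)<\mu<1-\frac{1.5-d}6=\frac34+\frac d6 .
$$
There exists a process $X$ satisfying Assumption $IS(d)$ with spectral density $f_d$, satisfying \eqref{ND} and having finite moments of all orders, such that for some $C,\gamma>0$,
\begin{equation}\label{meanvar}
\E[IR_N(m)]=\mu\quad\mbox{and}\quad\Var\big(IR_N(m)\big)\le C\,(m/N)^\gamma\qquad\mbox{for all }1\le m<N/3.
\end{equation}
The process (if $d<0.5$) or its increment process (if $d\ge0.5$) is ergodic.
\end{thm}

The upper endpoint comes from a sparse superposition of long wave packets. Near a given time and at a given scale, one packet dominates. With probability $(d+0.5)/2$ its period is much longer than the scale, and the ratio is close to $1$. Otherwise its period is much shorter, and the ratio averages to $2/3$.

\begin{rem}
Theorem \ref{examples} excludes any extension of the Gaussian theory based only on the spectrum, moments and ergodicity. It says nothing about linear processes with independent innovations.
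\end{rem}

\section{A universal bound}\label{sec:bound}

\begin{thm}\label{bound}
There exists an absolute constant $c_*>0$ with the following property. Let $X$ have strictly stationary increments and satisfy \eqref{ND}. Assume that $\E|D_m(0)|^\nu=O(m^{\nu H})$, all these moments being finite, for some $\nu>0$ and $0\le H<2$. Then
$$
\liminf_{m\to\infty}\mu_m(X)\le1-c_*(2-H).
$$
\end{thm}

The theorem applies with $\nu=H=1$ to every integrable strictly stationary process satisfying \eqref{ND}. It also bounds limits in probability: if $IR_N([N^\alpha])\to\mu$ in probability for some $\alpha\in(0,1)$, then $\mu_m(X)\to\mu$ by bounded convergence.

When all ratios equal $1$, the function $S$ behaves like a convex or concave function, and $|D_m|$ should grow like $m^2$. The difficulty is that an event of small probability may cancel an arbitrarily large part of this growth, while changing the bounded statistic very little. We show that the loss in the growth exponent is at most proportional to the mean of $1-\psi$.

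Let $\mu^*(d)$ be the supremum of $\liminf_m\mu_m(X)$ over all processes satisfying Assumption $IS(d)$ and \eqref{ND}.

\begin{cor}\label{order}
For all $d\in(-0.5,1.5)$,
$$
c_*\,(1.5-d)\ \le\ 1-\mu^*(d)\ \le\ \frac16\,(1.5-d).
$$
\end{cor}

For comparison, the Gaussian value $1-\Lambda_0(d)$ is of order $(1.5-d)^{1/2}$ as $d\to1.5$.

\section{Stationarity and nonstationarity tests}\label{sec:tests}

For a fixed $p\ge3$, the adaptive estimator of Bardet and Dola (2012b) is
$$
\widetilde d_N^{IR}=\sum_{j=1}^pw_j\big(\widehat d_N(\widetilde m_N)\big)\,\widehat d_N(j\widetilde m_N),\qquad
\widetilde m_N=\Big[N^{\widehat\alpha_N}(\log N)^{\frac{6\widehat\alpha_N}{(p-2)(1-\widehat\alpha_N)}}\Big].
$$
Here $\widehat\alpha_N\in(0,1)$ is chosen from the data among the multiples of $1/\log N$. The $w_j$ are generalized least squares weights, with sum $1$. They are continuous on $(-0.5,1.25)$ under the standing assumption of that paper that the Gaussian asymptotic covariance matrix is positive definite. Stationarity is rejected when $\widetilde d_N^{IR}>0.5+s_N$, and nonstationarity is rejected when $\widetilde d_N^{IR}<0.5-s_N$, where $s_N=O(\sqrt{\widetilde m_N/N})$.

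\begin{cor}\label{tests}
Assume that the weights are continuous on $(-0.5,1.25)$ and that the selection is restricted so that $\widetilde m_N=o(N)$, for instance by $\widehat\alpha_N\le\alpha_0<1$. Let $d\in(-0.5,1.5)$ and $d'\in(-0.5,1.25)$ satisfy $\Lambda_0(d')<3/4+d/6$. For the process of Theorem \ref{examples} with $\mu=\Lambda_0(d')$,
$$
\widetilde d_N^{IR}\longrightarrow d'\quad\mbox{in probability as }N\to\infty.
$$
In particular:
\begin{enumerate}
\item for every $d\in[-0.48,0.5)$, there is a stationary process with spectral density $f_d$ for which both tests decide nonstationarity with probability tending to $1$;
\item for every $d\in[0.5,1.5)$, there is a nonstationary process whose increments have spectral density $f_d$ and for which both tests decide stationarity with probability tending to $1$.
\end{enumerate}
\end{cor}

The pairs $(d,d')=(0,0.89)$, $(0.15,1)$ and $(1,0)$ are all admissible.

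\begin{rem}
Changing the critical value does not help. Consider the rule that rejects stationarity when $IR_N(m)>\tau$, with $m\to\infty$ and $m=o(N)$. To detect a Gaussian random walk it needs $\tau\le\Lambda_0(1)\simeq0.7736$. To accept all the stationary processes of Theorem \ref{examples} it needs $\tau\ge5/6$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{examples}]
Put $H=d+0.5$, so that $0<H<o$.

\medskip\noindent{\bf Step 1: construction.} Let $(\zeta_k)_{k\in\Z}$ be standard Gaussian variables and $U$ a uniform variable on $[0,1]$, all independent. Let $g$ be one of the two stationary processes
$$
g(x)=\zeta_0\cos2\pi x+\zeta_1\sin2\pi x\quad\mbox{(wave)},\qquad g(x)=\sum_{k\in\Z}\zeta_k\,\chi(x+U-k)\quad\mbox{(plateaus)}.
$$
Here $\chi:\R\to[0,1]$ is smooth, supported in $[0,1]$ and equal to $1$ on $[\delta,1-\delta]$, with $0<\delta<1/8$. Fix also a smooth $w:\R\to[0,1]$ which is positive exactly on $(0,1)$. For $\eta>0$ and $n\ge1$, let $\{(t_i,\ell_i,g_i)\}$ be a Poisson process with intensity
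$$
\Pi=\frac{\eta}{n\ell^2}\,dt\,d\ell\,\P(g\in\cdot),\qquad t\in\R,\ \ell>0,
$$
and define the pulses
$$
P_i(s):=\ell_i^H\,w\Big(\frac{s-t_i}{n\ell_i}\Big)\,g_i\Big(\frac{s-t_i}{\ell_i}\Big).
$$
The pulses whose window contains a given point have intensity $\eta\,d\ell/\ell$. The function $\phi(x)=w(x/n)g(x)$ and its first two derivatives have moments bounded uniformly in $x$ and $n$. Hence, if $\Delta$ is the backward difference with unit step, then for $j\in\{1,2\}$, $k\ge1$ and any Borel set $B\subset(0,\infty)$,
\begin{equation}\label{mom}
\int_{\ell\in B}|\Delta^jP(s)|^k\,d\Pi\le C_k\,\eta\int_B\big(\ell^H\min(1,\ell^{-j})\big)^k\,\frac{d\ell}\ell,
\end{equation}
uniformly in $n$. The right side is finite when $H<j$.

Define $X_t=\sum_i\Delta P_i(t)$ if $d<0.5$. If $d\ge0.5$, define $X$ by $X_0=0$ and $X_t-X_{t-1}=\sum_i\Delta^2P_i(t)$. By \eqref{mom} these series converge absolutely and have all their moments. They are centered since $g$ is symmetric. They are stationary and ergodic, being shift-equivariant functions of the i.i.d.\ restrictions of the Poisson process to the strips $k\le t<k+1$. In both cases
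$$
D_m(s)=\sum_i\big(P_i(s)-2P_i(s+m)+P_i(s+2m)\big).
$$
Since $\Pi$ is invariant under $(t,\ell)\mapsto(mt,m\ell)$, the pair $m^{-H}(D_m(0),D_m(m))$ has the same law for all $m$.

\medskip\noindent{\bf Step 2: the spectrum.} By Campbell's formula and Plancherel's identity in $t$, the covariance at lag $k$ of the sequence $\sum_i\Delta^oP_i$ is
$$
\frac{\eta}{2\pi n}\int_\R e^{ik\xi}|1-e^{i\xi}|^{2o}\int_0^\infty\ell^{2H}\,\E|\widehat\phi(\ell\xi)|^2\,d\ell\,d\xi
=\sigma^2\int_\R e^{ik\xi}\,\frac{|1-e^{i\xi}|^{2o}}{|\xi|^{2H+1}}\,d\xi,
$$
with $0<\sigma<\infty$. So $X/\sigma$ has the spectral density $f_d$, and it has the same increment ratios as $X$.

\medskip\noindent{\bf Step 3: concentration.} Given all variables except the $\zeta$'s, $D_1(0)$ is centered Gaussian, and its variance is a sum over the pulses. A pulse with $\ell<1/n$ whose window contains $0$ vanishes at $1$ and $2$. With a probability bounded below, it contributes at least $c\,\ell^{2H}$ to this variance. The probability that there is no such pulse with $\ell\ge y$ is at most $Cy^{c'}$ for some $c'>0$. Thus $\P(|D_1(0)|\le x)\le Cy^{c'}+Cxy^{-H}$, and $y=x^{1/(2H)}$ gives
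\begin{equation}\label{ball}
\P\big(|D_m(0)|\le xm^H\big)\le Cx^{\gamma_1}\quad\mbox{for some }\gamma_1>0.
\end{equation}
In particular \eqref{ND} holds, and by Step 1 $\mu_m(X)$ does not depend on $m$.

Let $z_k=(D_m(k),D_m(k+m))$. For $R\ge1$, let $z_k'$ be the same vector computed from the pulses with $\ell_i\le Rm$. By \eqref{mom} and scaling, $\E\|z_k-z_k'\|_1\le Cm^HR^{H-2}$. Moreover $|\psi(z)-\psi(z')|\le2\|z-z'\|_1/\|z\|_1$. Taking $x=R^{(H-2)/2}$ in \eqref{ball}, we get $\E|\psi(z_k)-\psi(z'_k)|\le CR^{-\gamma}$ for some $\gamma\in(0,1)$. The vectors $z'_0$ and $z'_k$ are independent if $k>(nR+3)m$. Therefore
$$
\big|\mathrm{Cov}\big(\psi(z_0),\psi(z_k)\big)\big|\le C(1+k/m)^{-\gamma}.
$$
This gives the variance bound in \eqref{meanvar} for $m\le N/6$, and the bound is trivial for larger $m$. This step applies equally to any nonzero linear combination of two independent processes of this type.

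\medskip\noindent{\bf Step 4: long pulses.} Put $v_i=-t_i/(n\ell_i)$ and use the stationarity of $g$. The pulses can then be written $\ell_i^Hw(v_i+s/(n\ell_i))\,g_i(s/\ell_i)$, where $(v_i,\ell_i)$ has intensity $\eta\,dv\,d\ell/\ell$. By \eqref{mom}, the pulses with $|\log\ell_i|>M$ give a contribution to $(D_1(0),D_1(1))$ which tends to $0$ in $L^1$ as $M\to\infty$, uniformly in $n$. Among the other pulses, only the finitely many with $-3e^M\le v_i\le1$ contribute. Hence, as $n\to\infty$, $(D_1(0),D_1(1))$ converges in law to
$$
Y:=\sum_{i:\,0<v_i<1}\ell_i^H\,w(v_i)\,\Gamma_i(1/\ell_i),
$$
where
$$
\Gamma_i(\omega):=\big(g_i(0)-2g_i(\omega)+g_i(2\omega),\ g_i(\omega)-2g_i(2\omega)+g_i(3\omega)\big).
$$
The first coordinate of $Y$ is conditionally Gaussian, and its variance is almost surely positive because of the infinitely many pulses with $\ell_i<1$. So $Y\ne0$ almost surely and $\mu_1(X)\to\E\psi(Y)$.

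\medskip\noindent{\bf Step 5: sparse pulses.} Now let $\eta\to0$. Write $\ell_i=e^{u_i/\eta}$, where $(u_i)$ is a Poisson process of rate $1$ on $\R$, and $\omega_i=1/\ell_i$. Define
$$
(q_i,\Xi_i):=\begin{cases}\big((2-H)u_i,\ \omega_i^{-2}\Gamma_i(\omega_i)\big)&\mbox{if }u_i>0,\\ \big(H|u_i|,\ \Gamma_i(\omega_i)\big)&\mbox{if }u_i<0.\end{cases}
$$
Then $Y=\sum_ie^{-q_i/\eta}w(v_i)\Xi_i$ and $\E(\|\Xi_i\|_1\mid u_i)\le C$. If an index $*$ is selected as a function of $(u_i)$, conditioning on $(u_i)$ and dominated convergence give
\begin{equation}\label{negl}
e^{q_*/\eta}\sum_{i:\,q_i>q_*}e^{-q_i/\eta}\,w(v_i)\,\Xi_i\longrightarrow0\quad\mbox{in probability}.
\end{equation}

{\em The wave.} Let $*$ minimize $q_i$. The $q_i$ with $u_i>0$ and with $u_i<0$ form independent Poisson processes of rates $1/(2-H)$ and $1/H$. So $\P(u_*>0)=H/2$. On this event $\Xi_*\to g_*''(0)\,(1,1)\ne0$, and $\psi(Y)\to1$ in probability by \eqref{negl}.

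Given $u_*<0$, the variable $|u_*|$ is exponential. So $\omega_*=e^{|u_*|/\eta}$ has a decreasing density on $(1,\infty)$ bounded by $C\eta$, and its fractional part is asymptotically uniform. Moreover
$$
\Gamma_*(\omega)=-4\sin^2(\pi\omega)\,\big(g_*(\omega),g_*(2\omega)\big)
$$
is a Gaussian pair with correlation $\cos2\pi\omega$. Thus $\Xi_*$ converges in law to an almost surely nonzero vector, and the conditional mean of $\psi(Y)$ tends to $\pi^{-1}\int_0^\pi\Lambda(\cos\theta)\,d\theta$. By \eqref{Lambda}, $\Lambda(\cos\theta)=1-\frac\theta\pi-\frac2\pi\cot\frac\theta2\,\log\cos\frac\theta2$. With $x=\cos\frac\theta2$,
$$
\frac1\pi\int_0^\pi\Lambda(\cos\theta)\,d\theta=\frac12+\frac4{\pi^2}\int_0^1\frac{-x\log x}{1-x^2}\,dx=\frac12+\frac4{\pi^2}\sum_{k\ge1}\frac1{4k^2}=\frac23 .
$$
Consequently
\begin{equation}\label{high}
\lim_{\eta\to0}\E\psi(Y)=\frac H2+\frac23\Big(1-\frac H2\Big)=\frac34+\frac d6 .
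\end{equation}

{\em The plateaus.} Let $u_*$ be the negative point closest to $0$. The indices with $q_i<q_*$ all have $u_i>0$, and their mean number is $H/(2-H)$. Outside an event of probability at most $2\delta H/(2-H)$, all their $g_i$ are constant near $0$, so that their $\Xi_i$ vanish for small $\eta$. Since $\omega_*>1$, the points $0,\omega_*,2\omega_*,3\omega_*$ lie on four distinct plateaus of $g_*$ with probability at least $1-8\delta$. Given this event, $\Xi_*$ is a Gaussian pair with variances $6$ and covariance $-4$. By \eqref{negl},
\begin{equation}\label{low}
\limsup_{\eta\to0}\E\psi(Y)\le\Lambda(-2/3)+8\delta+\frac{2\delta H}{2-H}.
\end{equation}

\noindent{\bf Step 6: conclusion.} Choose $\delta$ small, then $\eta$ small, then $n$ large. By \eqref{high} and \eqref{low}, we obtain independent processes $X'$ and $X''$ with spectral density $f_d$ and $\mu_1(X')<\mu<\mu_1(X'')$. Every process $X'\cos\vartheta+X''\sin\vartheta$ has the properties established in Steps 1 to 3. Its mean increment ratio is continuous in $\vartheta$, by \eqref{ball} and dominated convergence. It therefore equals $\mu$ for some $\vartheta$.
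\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
Put $b_h(s):=1-\psi(D_h(s),D_h(s+h))$ and fix $\eps>1-\liminf_m\mu_m(X)$. There is $h_*$ such that
\begin{equation}\label{hyp}
\E\,b_h(s)\le\eps\qquad\mbox{for all }h\ge h_*,\ s\in\Z .
\end{equation}
We must show that $2-H\le C\eps$. Here and in the Appendix, $C$ denotes an absolute constant and intervals are intervals of integers.

We use two measures of the size of second differences near $t$. The first is $V_h(t):=|D_h(t-h)|$. The second is a quantile. Let
$$
Q_L(t):=\{(s,h)\in\Z^2:\ |s-t|\le20L,\ L<h\le10L\},
$$
and let $A_L(t)$ be the least $a\ge0$ such that $|D_h(s)|>a$ for at most $L^2/10$ pairs of $Q_L(t)$. There are at most $369L^2$ pairs, and their points $s,s+h,s+2h$ lie within $40L$ of $t$. By Markov's inequality, for any random variable $Y\ge0$,
\begin{equation}\label{markov}
\P\big(A_L(t)>Y\big)\le3690\max_{(s,h)\in Q_L(t)}\P\big(|D_h(s)|>Y\big).
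\end{equation}
By \eqref{ND}, at least $L^2$ of these differences are nonzero, so $A_L(t)>0$ almost surely. Choose $r_0>0$ with $\P(A_6(0)<r_0)\le\eps$.

\medskip\noindent{\bf Step 1: a random path across scales.} Let $h_i=6\cdot2^i$ and let $n$ be large. Let $(\tau_i)$ be i.i.d., independent of $X$, and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Define
$$
t_{13n}:=0,\qquad t_{i-1}:=t_i+\tau_ih_{i-1},\qquad R_i:=\max\Big(r_0,\ \max_{0\le l\le i}A_{h_l}(t_l)\Big).
$$
Note that $|t_l-t_i|<h_i$ for $l\le i$, and that $t_i$ is measurable for ${\cal T}_i:=\sigma(\tau_l,\,l>i)$. We claim that for large $i$,
\begin{equation}\label{nocollapse}
\P\big(R_{i-6}>1000\,A_{h_i}(t_i)\mid{\cal T}_i\big)\le C\eps .
\end{equation}
Let $O$ be the set given by Lemma \ref{affine} for $L=h_i$ and $t=t_i$. Suppose that $A_{h_l}(t_l)>1000A_{h_i}(t_i)$ for some $l\le i-6$. The points of all pairs of $Q_{h_l}(t_l)$ lie within $2h_i$ of $t_i$. By \eqref{offO}, more than $h_l^2/10$ of these pairs have a point in $O$. A given point belongs to at most $27h_l$ pairs. So $O$ has at least $h_l/270$ points within $41h_l$ of $t_0$.

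By the Hardy--Littlewood weak type inequality on $\Z$, this confines $t_0$ to a set, depending only on $O$, of cardinality at most $C|O|$. Now $(t_0-t_i)/6$ is independent of $(X,{\cal T}_i)$, and is distributed as the difference of two independent uniform variables on $\{0,\dots,2^i-1\}$. Its atoms are therefore at most $2^{-i}$. Hence the supposed event has conditional probability at most $C2^{-i}\E(|O|\mid{\cal T}_i)\le C\eps$. Adding the event $A_6(t_0)<r_0$ gives \eqref{nocollapse}.

\medskip\noindent{\bf Step 2: regular steps.} For $0\le k\le n$, write $i=13k$ and
$$
Z_k:=4^{-i}\,V_{h_i}(t_i),\qquad M_k:=4^{-i}R_i,\qquad K:=4^{13}e .
$$
Since $R_i$ is nondecreasing, we always have
\begin{equation}\label{mono}
M_{k-1}\le4^{13}M_k .
\end{equation}
With the notation of Lemma \ref{convex}, let $\Theta_k$ be the sum of $\Theta(t,h_l)$ over $i-13<l\le i$ and $t\in t_i+h_l\Z$ with $|t-t_i|<h_i$. For large $k$, $\E(\Theta_k\mid{\cal T}_i)\le C\eps$. Applying \eqref{three} thirteen times gives
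\begin{equation}\label{super}
\E(Z_{k-1}\mid X,{\cal T}_i)\le(1+C\Theta_k)\,Z_k\qquad\mbox{on }\{\Theta_k\le\theta_0\}.
\end{equation}
Let $G_k$ be the event on which the following three conditions hold:
\begin{enumerate}
\item[(a)] $\Theta_k\le\theta_0$;
\item[(b)] $Z_k\le1000M_k$;
\item[(c)] if $\tau_i=0$, then $M_{k-1}\le\max\big(C_1Z_k,\ e^{-1}K^{-2}M_k\big)$.
\end{enumerate}
We claim that, for an absolute constant $C_1\ge1$ and some $k_0$ independent of $n$,
\begin{equation}\label{regular}
\P(G_k^c\mid{\cal T}_i)\le C\eps\qquad\mbox{for }k_0<k\le n.
\end{equation}
For (a) use Markov's inequality, and for (b) use \eqref{offOprob}. For (c), suppose that $\tau_i=0$. Then $|t_{i-7}-t_i|<h_i/2$, and since $40h_{i-7}<h_i/2$, the points of all pairs of $Q_{h_{i-7}}(t_{i-7})$ lie in $[t_i-h_i,t_i+h_i]$. Apply Lemma \ref{transfer} and \eqref{markov} conditionally on the path, and \eqref{nocollapse} at level $i-7$. Outside an event of conditional probability at most $C_\eta\eps$, we obtain
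$$
R_{i-13}\le1000\,A_{h_{i-7}}(t_{i-7})\le1000\big(C_\eta V_{h_i}(t_i)+\eta R_i\big).
$$
Taking for $\eta$ a small enough absolute constant gives (c), and proves \eqref{regular}.

\medskip\noindent{\bf Step 3: a potential.} Condition (c) is useful only when $\tau_i=0$, so we keep an account of the other steps. Put $\kappa_n:=0$ and
$$
\kappa_{k-1}:=\begin{cases}\max(\kappa_k-2,0)&\mbox{if }\tau_{13k}=0,\\ \kappa_k+1&\mbox{otherwise.}\end{cases}
$$
The variable $\kappa_k$ is ${\cal T}_{13k}$-measurable. Since $\E(5/4)^{\kappa_{k-1}}\le0.945\,\E(5/4)^{\kappa_k}+1/2$, we have $\E\kappa_k\le C$. Define
$$
F_k:=\frac{K^{-\kappa_k}M_k}{eC_1},\qquad W_k:=\max\big(F_k,\ \min(Z_k,1000M_k)\big).
$$
Then $0<F_k\le W_k\le1000M_k$. By \eqref{mono}, we always have
\begin{equation}\label{always}
\log(W_{k-1}/W_k)\le C(1+\kappa_k).
\end{equation}

On $G_k$ we have $W_k=\max(F_k,Z_k)$, and also $F_{k-1}\le W_k/e$. Indeed, if $\tau_i\ne0$, then $F_{k-1}\le F_k/e$ by \eqref{mono}. If $\tau_i=0$, it follows from (c) and $K^{-\kappa_{k-1}}\le\min(1,K^{2-\kappa_k})$. Hence $W_{k-1}\le\max(W_k/e,Z_{k-1})$ on $G_k$. Since $\log\max(e^{-1},x)\le x-1$ for all $x\ge0$,
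$$
\log\frac{W_{k-1}}{W_k}\le\frac{Z_{k-1}}{W_k}-1\le\frac{Z_{k-1}}{Z_k}-1\qquad\mbox{on }G_k .
$$
Here $0/0=0$; note that by \eqref{super}, $Z_k=0$ forces $Z_{k-1}=0$ on $G_k$. Combining this with \eqref{super}, \eqref{regular} and \eqref{always}, we get for $k_0<k\le n$
\begin{equation}\label{drift}
\E\log\frac{W_{k-1}}{W_k}\le\E\Big[\frac{Z_{k-1}}{Z_k};\ \Theta_k\le\theta_0\Big]-\P(G_k)+C\,\E\big[(1+\kappa_k)\,\P(G_k^c\mid{\cal T}_i)\big]\le C\eps .
\end{equation}

\noindent{\bf Step 4: conclusion.} In this step the $O(\cdot)$ terms may depend on $X$ and $\eps$, but not on $n$. By definition, $A_L(t)^\nu\le10L^{-2}\sum_{Q_L(t)}|D_h(s)|^\nu$. Hence $\E R_i^\nu=O\big((i+1)2^{i\nu H}\big)$. Together with $R_i\ge r_0$ and $\E\kappa_k\le C$, this shows that every $\log W_k$ is integrable and that $\E\log W_{k_0}\ge-O(1)$. By Jensen's inequality,
$$
\E\log W_n\le-13n\,(2-H)\log2+O(\log n).
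$$
Summing \eqref{drift} over $k$ gives $13n(2-H)\log2\le Cn\eps+O(\log n)$. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{order}]
The upper bound follows from Theorem \ref{examples}. Under Assumption $IS(d)$,
$$
\E D_m(0)^2\le C\,\|f^*\|_\infty\int_0^\pi\lambda^{-2d-2}\min(1,m\lambda)^4\,d\lambda=O(m^{2d+1}).
$$
So Theorem \ref{bound} applies with $\nu=2$ and $H=d+0.5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tests}]
Before rounding, the possible values of $\widetilde m_N$ form a deterministic sequence whose consecutive ratios are at least $e$. By \eqref{meanvar} and Chebyshev's inequality, for $x>0$ and small $\theta>0$,
$$
\P\Big(\max_{1\le j\le p}|IR_N(j\widetilde m_N)-\mu|>x\Big)\le\P(\widetilde m_N>\theta N)+C_{p,X}\,\theta^\gamma x^{-2}.
$$
Let $N\to\infty$ and then $\theta\to0$. Each $\widehat d_N(j\widetilde m_N)$ tends to $d'$ in probability. The weights converge and have sum $1$, so $\widetilde d_N^{IR}\to d'$. Finally $s_N\to0$. For the first assertion take $d'$ slightly above $0.5$, which is possible since $3/4+d/6\ge0.67>\Lambda_0(0.5)$. For the second take $d'=0$.
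\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We keep the notation of the proof of Theorem \ref{bound} and assume \eqref{hyp}. The first lemma is deterministic. It says that ratios close to $1$ on thirteen equally spaced points prevent cancellation.

\begin{lemma}\label{convex}
For $h=6r$, let $\Theta(t,h)$ be the sum of the $22$ numbers $b_{ur}(t-h+vr)$ with integers $u\ge1$, $v\ge0$, $v+3u\le12$. There are absolute constants $C_0,\theta_0>0$, with $C_0\theta_0\le1/3$, such that $\Theta(t,h)\le\theta_0$ implies
\begin{align}
V_{h/2}(t-h/2)+2V_{h/2}(t)+V_{h/2}(t+h/2)&\le\big(1+C_0\Theta(t,h)\big)\,V_h(t),\label{three}\\
V_{h/6}(t)&\le C_0\,V_h(t).\label{sixth}
\end{align}
\end{lemma}

\begin{proof}
We may take $r=1$ and $t=6$. Put $x_l=D_1(l-1)$ for $1\le l\le11$, so that
$$
D_u(v)=\sum_l\big(u-|l-v-u|\big)_+\,x_l .
$$
Let $(y_1,y_2,y_3)=(D_3(0),D_3(3),D_3(6))$. Then $D_6(0)=y_1+2y_2+y_3$. Define $T:=|y_1|+2|y_2|+|y_3|$ and
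$$
\Phi:=\sum_{v+3u\le12}\big(|D_u(v)|+|D_u(v+u)|-|D_u(v)+D_u(v+u)|\big)\le C\,\Theta\,\|x\|_1 .
$$
Suppose first that $\Phi=0$, that is, $D_u(v)D_u(v+u)\ge0$ for all these $(u,v)$. In particular $x_lx_{l+1}\ge0$.

{\em The numbers $x_2,\dots,x_{10}$ do not take both signs.} Otherwise there are $2\le p<q\le10$ with $x_px_q<0$ and $x_l=0$ for $p<l<q$. Choose $(i,j)\in\{(1,1),(1,2),(2,2)\}$ such that $q-p+i+j=3u$ for an integer $u$, and put $v=p-i$. Then $i,j\le u$, $v\ge0$ and $v+3u\le12$. The sum $D_u(v)$ reduces to $x_p$ or $x_{p-1}+2x_p$, so it has the strict sign of $x_p$. Likewise $D_u(v+u)$ has the strict sign of $x_q$, a contradiction.

{\em We have $T=|D_6(0)|$.} If $y_2\ne0$, this follows from $y_1y_2\ge0$ and $y_2y_3\ge0$. If $y_2=0$, then $x_4=\dots=x_8=0$. Hence $y_1=D_4(0)$ and $y_3=D_4(4)$, and so $y_1y_3\ge0$.

{\em If moreover $T=0$, then $x=0$.} Indeed $x_4=\dots=x_8=0$ and $x_1=-2x_2-3x_3$. From $x_1x_2\ge0$ and $x_2x_3\ge0$ we get $x_2=0$. Then $D_2(0)D_2(2)=-2x_3^2$, so $x_3=x_1=0$. By symmetry $x_9=x_{10}=x_{11}=0$.

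We now return to general $x$, using the polyhedral argument behind the error bound of Hoffman (1952). The space $\R^{11}$ is a finite union of finitely generated cones on each of which $\Phi$, $T$, $|D_6(0)|$ and $\|x\|_1$ are linear. By the above, the inequalities
$$
T-|D_6(0)|\le C\Phi,\qquad\|x\|_1\le C\big(|D_6(0)|+\Phi\big)
$$
hold at all the generators for a suitable $C$. Hence they hold everywhere. For small $\Theta$, the second gives $\|x\|_1\le C|D_6(0)|$, which implies \eqref{sixth}. The first then gives \eqref{three}.
\end{proof}

The second lemma says that $S$ is locally close to an affine function, outside a set of density $O(\eps)$. The first two steps of its proof are an approximate, local form of the majority vote argument of Blum {\it et al.} (1993) and Rubinfeld and Sudan (1996).

\begin{lemma}\label{affine}
Let $L\ge h_*$ and $t\in\Z$. There are a random affine function $\cal L$ and a random set $O\subset[t-2L,t+2L]$ such that $\P(s\in O)\le4\eps$ for every $s$, and
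$$
|S(s)-{\cal L}(s)|\le250\,A_L(t)\qquad\mbox{for }s\in[t-2L,t+2L]\setminus O .
$$
In particular, if $s,s+h,s+2h\in[t-2L,t+2L]$, then
\begin{gather}
|D_h(s)|\le1000\,A_L(t)\quad\mbox{unless one of these three points is in }O,\label{offO}\\
\P\big(|D_h(s)|>1000\,A_L(t)\big)\le12\eps .\label{offOprob}
\end{gather}
\end{lemma}

\begin{proof}
Take $t=0$ and write $a=A_L(0)$. Call a pair of $Q_L(0)$ {\em large} if $|D_h(s)|>a$. There are at most $L^2/10$ large pairs.

\medskip\noindent{\bf Step 1.} Fix $|s|\le6L$. For $u,u'\in(L,6L]$,
$$
D_u(s)-D_{u'}(s)=2D_u(s+u')-D_u(s+2u')-2D_{u'}(s+u)+D_{u'}(s+2u).
$$
Each of the four pairs on the right lies in $Q_L(0)$ and determines $(u,u')$. So the left side exceeds $6a$ in modulus for at most $4L^2/10$ choices of $(u,u')$. For some $u'$, this happens for at most $L/10$ values of $u$. Take the smallest such $u'$ and put $e(s):=D_{u'}(s)$. Then
\begin{equation}\label{vote}
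|D_u(s)-e(s)|\le6a\qquad\mbox{for all but at most $L/10$ values }u\in(L,6L].
\end{equation}
If $|e(s)|>7a$, at least $4L$ pairs $(s,u)$ are large. So this occurs for at most $L/40$ points $s$.

\medskip\noindent{\bf Step 2.} Let $h\ge1$ and $s,s+2h\in[-6L,6L]$. Take second differences of $S(s+ih+ju+ijv)$ in $i$ and in $j$, in either order. This gives
$$
D_h(s)=D_u(s)-2D_{u+v}(s+h)+D_{u+2v}(s+2h)+2D_{h+v}(s+u)-D_{h+2v}(s+2u).
$$
There are $L^2$ choices of $u,v\in(L,2L]$. Each of the first three terms violates the inequality in \eqref{vote} for at most $L^2/10$ choices. Each of the last two pairs lies in $Q_L(0)$ and is large for at most $L^2/10$ choices. Some choice avoids all five exceptions. Hence all second differences of $S-e$ in $[-6L,6L]$ are at most $24a+3a=27a$ in modulus.

Let $\cal L$ be the affine function equal to $S-e$ at $\pm6L$, and let $f=S-e-\cal L$. We use the classical argument for bounded second differences (see Whitney, 1957). If $|f|$ is maximal at $x$ and $y$ is the nearest endpoint, then $2|f(x)|\le27a+|f(2x-y)|\le27a+|f(x)|$. Thus $|f|\le27a$, and
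\begin{equation}\label{most}
|S-{\cal L}|\le34a\quad\mbox{at all but at most $L/40$ points of }[-6L,6L].
\end{equation}

\noindent{\bf Step 3.} Let $O:=\{|s|\le2L:\ |S(s)-{\cal L}(s)|>250a\}$. Fix $s\in O$ and put $z=S(s)-{\cal L}(s)$. For at least $37L/40$ values $h\in(L,2L]$, the bound in \eqref{most} holds at $s-h$, $s+h$ and $s+2h$. For these $h$,
$$
|D_h(s-h)+2z|\le68a,\qquad|D_h(s)-z|\le102a .
$$
The two differences then have opposite signs, with moduli in $[1.7|z|,2.3|z|]$ and $[0.5|z|,1.5|z|]$. So $b_h(s-h)\ge1/3$. Hence ${\bf 1}_{s\in O}\le\frac4L\sum_{L<h\le2L}b_h(s-h)$, and \eqref{hyp} concludes the proof.
\end{proof}

The last lemma controls every second difference in $[t-h,t+h]$ by the single one $V_h(t)$, up to a small multiple of $A_h(t)$.

\begin{lemma}\label{transfer}
For every $\eta>0$ there is $C_\eta$, depending only on $\eta$, such that the following holds for $h=6\cdot2^i$ and all large $i$. If $s,s+u,s+2u\in[t-h,t+h]$, then
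$$
\P\big(|D_u(s)|>C_\eta V_h(t)+\eta A_h(t)\big)\le C_\eta\,\eps .
$$
\end{lemma}

\begin{proof}
Take $t=0$. Fix $j\ge1$, put $r=2^{-j-7}h$, and take $i\ge j+7$ large enough that $r\ge6h_*$. Say that a statement is {\em typical} if it fails with probability at most $C_j\eps$, where $C_j$ depends only on $j$. By \eqref{hyp}, each condition $\Theta\le\theta_0$ used below is typical. Under this condition, \eqref{three} bounds the central difference at the halved scale by $2/3$ times the original one, and the two others by $4/3$ times it.

Let $|y|\le h$, $(s',u')\in Q_r(y)$ and $z=s'+u'$. By \eqref{sixth} and $j$ applications of \eqref{three}, typically
$$
V_{u'}(z)\le C_0(2/3)^j\,V_{6\cdot2^ju'}(z)\le1000\,C_0(2/3)^jA_h(0).
$$
The last inequality is \eqref{offOprob}, which applies since $|z|+6\cdot2^ju'\le h+30r+60h/128\le2h$. By \eqref{markov}, typically $A_r(y)\le C(2/3)^jA_h(0)$.

Let $\widetilde S$ be the linear interpolation of $S$ between the points of $r\Z$. A given $x\in[-h,h]$ lies in some $[y,y+r]\subset[-h,h]$ with $y\in r\Z$. Apply Lemma \ref{affine} with $L=r$ and center $y$ at the points $x$, $y$ and $y+r$. Typically
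\begin{equation}\label{interp}
|S(x)-\widetilde S(x)|\le500\,A_r(y)\le C(2/3)^jA_h(0).
\end{equation}

Finally, apply \eqref{three} through the $j+7$ halvings from $h$ to $r$. Typically $V_r(y)\le(4/3)^{j+7}V_h(0)$ for all $y\in r\Z$ with $|y|<h$. Then all second differences of $\widetilde S$ in $[-h,h]$ are at most $C_jV_h(0)$ in modulus. Together with \eqref{interp} at $s$, $s+u$ and $s+2u$, this shows that typically
$$
|D_u(s)|\le C_jV_h(0)+C(2/3)^jA_h(0).
$$
It remains to choose $j$ with $C(2/3)^j\le\eta$.
\end{proof}

\end{document}
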